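\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{freedman}{Freedman's inequality}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{How Far Can Speedy Q-learning Be Over-relaxed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Speedy Q-learning replaces the Bellman operator by an over-relaxed operator whose contraction factor improves as a parameter $w$ grows. We ask which values of $w$ can be used when each update sees one transition, as in the variant GSQL2 of John, Kamanchi and Bhatnagar. For discount factors $\gamma>\sqrt3-1$ there are two sharp thresholds, $w_1=2/(1+\gamma)$ and $w_2=2/(1+\sqrt{2\gamma^2-1})$. Below $w_1$, the number of iterations needed is logarithmic in the size of the Markov decision process (MDP). Just above $w_2$, the iterates can be almost surely unbounded. Between the thresholds, the algorithm converges almost surely, at the usual square-root rate up to logarithms, on every MDP for which $w$ is admissible. Yet it can need a number of iterations that is doubly exponential in the size of the MDP. One state with a choice of actions is enough to cause this, whereas polynomially many iterations suffice when there is no such state. In all three regimes the mean operator is a monotone contraction.
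\end{abstract}

\begin{IEEEkeywords}
Reinforcement learning, Successive over-relaxation, Stochastic stability, Switched systems.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} reinforcement learning, a good policy for a Markov decision process (MDP) has to be found from sampled transitions. Q-learning \cite{watkins} does this by stochastic approximation of the fixed point of the Bellman operator, and it slows down as the discount factor $\gamma$ approaches one. Speedy Q-learning (SQL) \cite{azar} adds a momentum term to the update. The number of iterations it needs grows only logarithmically with the size of the MDP.

John, Kamanchi and Bhatnagar \cite{gsql} combined SQL with successive over-relaxation. If every state-action pair has self-loop probability at least $p$, the relaxed Bellman operator is a contraction for $0<w\le 1/(1-\gamma p)$, and a larger $w$ gives a smaller contraction factor. They gave two implementations. The first, GSQL1, has a finite time bound, but draws next states from a modified kernel that has to be simulated. The second, GSQL2, uses the observed next state directly. The two behaved alike in their experiments, and a finite time bound for GSQL2 was left open.

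We ask a question that comes before such a bound: how much of the admissible range of $w$ can GSQL2 use? For $\gamma$ near one, the answer is very little of it. At $\gamma=0.99$, values of $w$ up to $100$ can be admissible. The worst-case number of iterations changes from logarithmic to doubly exponential at $w\approx1.005$, and convergence is lost at $w\approx 1.010$.

The middle regime arises as follows. The momentum of GSQL2 obeys a random recursion whose step size is $w$ and never decays. Rare runs of samples amplify it. Under a fixed policy these runs have little effect. A state with many actions, however, selects whichever part of the MDP has just been amplified and feeds the result back to all the other parts, so that rare growth becomes typical. This mechanism needs the actions to stay nearly tied, and the noise that it creates breaks the ties. The growth therefore ends, but it can last for an exponentially long time, and averaging away its effect takes doubly exponentially long.

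\subsection{Related work}
Over-relaxation was applied to known MDPs by Reetz \cite{reetz} and to Q-learning in \cite{sorql}; see also \cite{shreyas}. These Q-learning methods have no momentum, and their noise is damped by vanishing step sizes. The analyses of SQL \cite{azar} and GSQL1 \cite{gsql} instead use the fact that each sampled operator is a contraction. For GSQL2 this fails beyond $w=2/(1+\gamma)$.

The closest results without that property are the following. Mou et al.\ \cite{mou} analyze a related momentum scheme for any sample Lipschitz constant, but with a small step size that shrinks with the complexity of the space and the confidence level. GSQL2 has no such parameter. With one action per state, GSQL2 is a linear recursion of the NeSA type studied by Devraj, Bu\v{s}i\'c and Meyn \cite{nesa}. They assume mean-square stability and note that their linear theory does not cover Q-learning. Exact spectral criteria for mean-square stability of linear temporal difference learning appear in \cite{hu}. Polynomial tails for random linear recursions go back to Kesten \cite{kesten}. Durmus et al.\ \cite{durmus} show that such tails are unavoidable in linear stochastic approximation, and give bounds that are polynomial in the dimension.

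Lee \cite{lee1,lee2} studies Q-learning and its heavy-ball variant as switched systems, and certifies convergence through a joint spectral radius below one. In our middle regime the sampled matrices can have joint spectral radius above one, so we use the particular way in which the greedy policy switches. It is well known that maximization turns noise into additive bias \cite{hasselt}. Here it turns noise into exponential growth.

\subsection{Our Contributions}
\begin{itemize}
\item We show that $w=2/(1+\gamma)$ is the threshold for a bound of the SQL type. Above it GSQL2 can need doubly exponentially many iterations, for any lower bound $p<1$ on the self-loop probabilities.
\item We prove almost sure convergence up to a second explicit threshold, without assuming a unique optimal policy or bounded iterates.
\item We show that the second threshold is sharp, and give a two-state example with almost surely unbounded iterates.
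\end{itemize}

\section{Background}
An MDP has a finite state set $S$, a finite action set $A(i)$ at each state, transition probabilities $P(j|i,a)$, rewards $|R(i,a)|\le R_{\max}$ and a discount factor $\gamma\in(0,1)$. Let $\X$ be the set of state-action pairs, $\beta=1/(1-\gamma)$ and $V_{\max}=\beta R_{\max}$. Policies are deterministic and stationary. We write $\|\cdot\|$ for the max-norm and $\M Q(i)=\max_{a\in A(i)}Q(i,a)$.

Throughout, $p\in(0,1)$ and $1\le w\le 1/(1-\gamma p)$. We denote by $\Cp$ the class of MDPs with $P(i|i,a)\ge p$ for all $(i,a)$. Put
\[
g=\gamma w,\qquad b=w-1,\qquad \gamma_1=g-b=1-w/\beta\in(0,1).
\]

\subsection{The relaxed Bellman operator}
The operator of \cite{sorql,gsql} is
\[
H^wQ=wR+\Gamma\M Q,\qquad (\Gamma x)(i,a)=g\sum_jP(j|i,a)x(j)-b\,x(i).
\]
The restriction on $w$ says that $gp\ge b$. Hence $\Gamma$ has nonnegative entries and row sums $\gamma_1$, and $H^w$ is a monotone $\gamma_1$-contraction. Its fixed point $Q^*$ satisfies $\M Q^*=V^*$, the optimal value function \cite{sorql}. We call $w$ \emph{admissible} for an MDP if $gP(i|i,a)\ge b$ for all $(i,a)$. This is the condition $w\le w^*$ of \cite{gsql}. For $1<w<\beta$, these MDPs form the class $\Cp$ with $p=b/g$.

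\section{Three Regimes of Over-relaxation}
\subsection{Algorithm}
GSQL2 starts from $Q_{-1}=Q_0$ with $\|Q_0\|\le V_{\max}$. In iteration $n=0,1,\dots$ it draws $j_n(i,a)\sim P(\cdot|i,a)$, independently over pairs and iterations. With $\alpha_n=1/(n+1)$, it sets
\begin{align*}
\bar H_nQ(i,a)&=wR(i,a)+g\,\M Q(j_n(i,a))-b\,\M Q(i),\\
Q_{n+1}&=Q_n+\alpha_n(\bar H_nQ_{n-1}-Q_n)+(1-\alpha_n)(\bar H_nQ_n-\bar H_nQ_{n-1}).
\end{align*}
The case $w=1$ is SQL.

\textit{Remark.} Up to extra randomization, $\bar H_n$ is the only unbiased one-sample estimate of $H^w$. Indeed, let $\phi(j)$ be the conditional mean of such an estimate given the sample $j$. Unbiasedness on $\Cp$ fixes $\sum_jP(j|i,a)\phi(j)$ on a relatively open subset of the simplex, and so it fixes $\phi$.

\subsection{Finite time and asymptotic performance}
The behaviour of GSQL2 is governed by
\[
L=g+b,\qquad \rho_s=p\gamma_1^s+(1-p)(g^s+b^s)\quad(s=2,4).
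\]
The number $L$ is a Lipschitz constant of $\bar H_n$, and $L<1$ exactly when $w<2/(1+\gamma)$. In that range the argument of \cite{azar,gsql} adapts with little change.

\begin{theorem}\label{t:pac}
Let $L<1$, $\delta\in(0,1)$ and $\ell=\log(2|\X|/\delta)$. For every MDP in $\Cp$ and every $N\ge1$, with probability at least $1-\delta$,
\[
\|Q_N-Q^*\|\le\frac{2\gamma_1\beta^2R_{\max}}{wN}+\frac{2g\beta R_{\max}}{1-L}\left(\sqrt{\frac{2(1-p)\ell}{N}}+\frac{2\ell}{3N}\right).
\]
\end{theorem}

The next two theorems are our main results.

\begin{theorem}\label{t:slow}
Let $L>1$. There is $c\in(0,1)$, depending only on $\gamma,w,p$, with the following property. For every $K\ge2$ there is an MDP in $\Cp$ with $|\X|=4K+1$, rewards in $\{0,1\}$ and only one state that has more than one action, such that for $Q_0=0$ and every $N\ge2$,
\[
\Prob\left(\|Q_N-Q^*\|\ge\frac cN\exp\big(c\min\{N,e^{cK}\}\big)\right)\ge1-2e^{-cK}.
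\]
In particular, for each $2\le N\le\exp(ce^{cK})$, the error is at least $c^2$ with this probability.
\end{theorem}

\begin{theorem}\label{t:conv}
Let $\rho_2<1$. For every MDP in $\Cp$ there are $C,\theta>0$ such that
\begin{equation}\label{e:tail}
\Prob\Big(\max_{n\le N}n\|Q_n-Q^*\|>t\sqrt N\Big)\le Ct^{-\theta}\qquad\text{for all }N\ge1,\ t>0.
\end{equation}
Consequently $\|Q_N-Q^*\|=O(N^{-1/2}(\log N)^{2/\theta})$ almost surely. If every state has one action, then also $\E\|Q_N-Q^*\|^2\le C'|S|^3R_{\max}^2/N$, where $C'$ depends only on $\gamma,w,p$.
\end{theorem}

The threshold $\rho_2=1$ cannot be moved.

\begin{theorem}\label{t:div}
In each case below, $\Cp$ contains an MDP with one action per state on which the conclusion holds almost surely.
\begin{enumerate}
\item If $\rho_2>1$, then $\limsup_N N^{1/2-\epsilon}\|Q_N-Q^*\|=\infty$ for some $\epsilon>0$.
\item If $\rho_2>1$ and $\rho_4<\rho_2^2$, then $\limsup_N\|Q_N\|=\infty$.
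\item If $p^2\gamma_1+2p(1-p)b+(1-p)^2L>1$, then $\limsup_N\|Q_N\|=\infty$, and two states suffice.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:phase}
Let $\gamma>\sqrt3-1$ and
\[
w_1=\frac2{1+\gamma},\qquad w_2=\frac2{1+\sqrt{2\gamma^2-1}},\qquad w_3=\max\Big\{\frac2{2-\gamma},\frac\beta3\Big\}.
\]
Then $1<w_1<w_2<w_3<\beta$. Over the MDPs with $R_{\max}=1$ for which $w$ is admissible:
\begin{enumerate}
\item for $1<w<w_1$, any fixed accuracy and confidence are reached in $O(\log(2|\X|))$ iterations;
\item for $w_1<w<w_2$, GSQL2 always converges almost surely, but a fixed accuracy can require $\exp(\exp(\Omega(|\X|)))$ iterations;
\item for $w_2<w<w_3$, its iterates can be almost surely unbounded.
\end{enumerate}
\end{corollary}

Theorem \ref{t:slow} uses action sets of different sizes. When all states share one action set, as in \cite{gsql}, we obtain a weaker form with the same doubly exponential range.

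\begin{corollary}\label{c:common}
Let $L>1$. There are $c,K_0,N_0>0$, depending only on $\gamma,w,p$, such that the following holds for $K\ge K_0$ and $N_0\le N\le\exp(ce^{cK})$. Some MDP in $\Cp$ with $2K+3$ states, $K$ actions at every state and $R_{\max}=1$ satisfies, for $Q_0=0$,
\[
\Prob\Big(\max_{N\le n\le3N}\|Q_n-Q^*\|\ge1/7\Big)\ge1/5.
\]
\end{corollary}

All proofs are in Section \ref{s:analysis}.

\subsection{Comparison to SQL and GSQL1}
The leading term of the GSQL1 bound in \cite{gsql} is $2\beta^2R_{\max}w^{-1}\sqrt{2\ell/N}$, and the case $w=1$ is the SQL bound. There $N$ counts samples from the modified kernel. Theorem \ref{t:slow} shows that for $w>w_1$ no bound of this kind carries over to GSQL2, even with an arbitrary dependence on $\gamma,w,p$ and an exponential dependence on $|\X|$.

Self-loops do help, but SQL benefits from them without being modified. At $w=1$, Theorem \ref{t:pac} multiplies the leading term of the SQL bound by $\gamma\sqrt{1-p}$.

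\section{Theoretical analysis}\label{s:analysis}
As in \cite{azar,gsql}, we multiply the iterates by $n$. Let
\[
U_n=nQ_n,\qquad d_n=n\M Q_n-(n-1)\M Q_{n-1}.
\]
We call $d_n$ the \emph{momentum}. The update becomes
\begin{equation}\label{e:chain}
\begin{gathered}
D_n(i,a)=wR(i,a)+g\,d_n(j_n(i,a))-b\,d_n(i),\\
U_{n+1}=U_n+D_n,\qquad d_{n+1}=\M U_{n+1}-\M U_n .
\end{gathered}
\end{equation}
Thus $(U_n,d_n)$ is a time-homogeneous Markov chain started at $(0,\M Q_0)$. Let $\F_n$ be generated by the samples of iterations $0,\dots,n-1$. Then $m_n=D_n-wR-\Gamma d_n$ has conditional mean zero and conditionally independent coordinates given $\F_n$. Put $M_n=\sum_{k<n}m_k$.

If $a$ maximizes $U_n(i,\cdot)$ and $a'$ maximizes $U_{n+1}(i,\cdot)$, then
\begin{equation}\label{e:sandwich}
D_n(i,a)\le d_{n+1}(i)\le D_n(i,a').
\end{equation}
Hence
\begin{equation}\label{e:growth}
\|d_{n+1}\|\le wR_{\max}+L\|d_n\|,
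\end{equation}
and $L$ can be replaced by $\gamma_1$ if every sample of iteration $n$ is a self-loop.

The argument has five steps.
\begin{enumerate}
\item \textbf{Lemma \ref{l:error}} reduces the error to the martingale $M_n$ and gives Theorem \ref{t:pac}.
\item \textbf{Lemma \ref{l:hub}} shows that one decision state sustains exponential growth for an exponentially long time. This gives Theorem \ref{t:slow}.
\item \textbf{Lemma \ref{l:frozen}} shows that the momentum is stable under each fixed policy when $\rho_2<1$.
\item \textbf{Lemma \ref{l:energy}} passes from fixed policies to greedy switching and gives Theorem \ref{t:conv}.
\item \textbf{Lemma \ref{l:exc}} turns growth of moments into almost sure excursions and gives Theorem \ref{t:div}.
\end{enumerate}

\subsection{Below the first threshold}
\begin{lemma}\label{l:error}
$\displaystyle\max_{n\le N}n\|Q_n-Q^*\|\le\frac\beta w\Big(2\gamma_1V_{\max}+\max_{n\le N}\|M_n\|\Big)$.
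\end{lemma}
\begin{proof}
Summing \eqref{e:chain} gives $U_n=nwR+\Gamma(\M U_{n-1}+d_0)+M_n$ for $n\ge1$. Subtract $nQ^*=nwR+n\Gamma V^*$. Then $\varepsilon_n=n\|Q_n-Q^*\|$ satisfies $\varepsilon_0=0$ and $\varepsilon_n\le\gamma_1\varepsilon_{n-1}+2\gamma_1V_{\max}+\|M_n\|$. Iterate and use $1-\gamma_1=w/\beta$.
\end{proof}

We use the following standard consequence of \cite{freedman}.
\begin{freedman}
Let $(X_n)$ be a real martingale with $X_0=0$ whose increments are bounded by $B$ in absolute value and have conditional variances at most $\sigma^2$. For $\ell>0$, with probability at least $1-2e^{-\ell}$, $\max_{n\le N}|X_n|\le\sqrt{2N\sigma^2\ell}+2B\ell/3$.
\end{freedman}

\begin{proof}[\textbf{Proof of Theorem \ref{t:pac}}]
Let $\bar d=wR_{\max}/(1-L)$, which is at least $V_{\max}$. By \eqref{e:growth}, $\|d_n\|\le\bar d$ for all $n$. So $|m_n(i,a)|\le2g\bar d$, and its conditional variance is at most
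\[
g^2\sum_jP(j|i,a)(d_n(j)-d_n(i))^2\le4g^2\bar d^{\,2}(1-p).
\]
Apply Freedman's inequality to each pair, take a union bound, and use Lemma \ref{l:error}.
\end{proof}

\subsection{Doubly exponential transients}
Let $L>1$. Choose $p'\in[\max\{p,1/2\},1)$ such that
\[
\bar\lambda\coloneqq p'^2\gamma_1+(1-p'^2)L<1 .
\]
The MDP has an absorbing state $o$, a \emph{hub} $h$ with actions $1,\dots,K$, and states $u_a,v_a,z_a$ for $1\le a\le K$. Every state other than $h$ has one action. Each pair outside $o$ stays in place with probability $p'$, and otherwise moves to a uniform element of its target set:
\[
(h,a)\to\{o,u_a,v_a\},\qquad u_a\to\{o,h,v_a\},\qquad v_a\to\{o,u_a\},\qquad z_a\to\{o,h\}.
\]
The reward is $1$ at the hub and $0$ elsewhere. Take $Q_0=0$ and write $h_n=|d_n(h)|$. Then $d_n(o)=0$ for all $n$, $h_0=0$ and $h_1=w$. The states $u_a,v_a$ will amplify the momentum. The states $z_a$ influence no other state and only record what happens.

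\begin{lemma}\label{l:hub}
There are $T$ and $c_0>0$, depending only on $\gamma,w,p$, such that with probability at least $1-e^{-c_0K}$,
\[
\max_{t\le n}h_t\ge2^{n/T-1}h_1\qquad\text{for all }1\le n\le e^{c_0K}.
\]
\end{lemma}
\begin{proof}
The integer $T\ge2$ is chosen below. We use $\sum_{k\ge0}2^{-k/T}\le2T$.

\emph{Actions with a quiet past.} Let $s_n(a)=\max\{|d_n(u_a)|,|d_n(v_a)|\}$. Let $\lambda_n(a)=\gamma_1$ if both $u_a$ and $v_a$ stay in iteration $n$, and $\lambda_n(a)=L$ otherwise. These variables are independent with mean $\bar\lambda$, and $s_{n+1}(a)\le\lambda_n(a)s_n(a)+gh_n$. Therefore
\begin{equation}\label{e:past}
\sum_{k\le n}s_k(a)\le g\sum_{t<n}h_t\,\Theta_{t,n}(a),\qquad\Theta_{t,n}(a)=\sum_{k=t+1}^n\ \prod_{l=t+1}^{k-1}\lambda_l(a).
\end{equation}
Put $C_0=4g/(1-\bar\lambda)$. Call $a$ \emph{quiet} at time $n$ if $g\sum_{t<n}2^{(t-n)/T}\Theta_{t,n}(a)\le C_0T$. Since $\E\Theta_{t,n}(a)\le1/(1-\bar\lambda)$, Markov's inequality shows that this has probability at least $1/2$. For fixed $n$ these events lie in $\F_n$ and are independent over $a$.

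\emph{An amplifying run.} Let $\delta_k=d_k(u_a)-d_k(v_a)$ and $\Sigma_k=d_k(u_a)+d_k(v_a)$. Call $a$ \emph{lucky} at time $n$ if its samples are as follows.
\begin{itemize}
\item In iteration $n$, $v_a$ draws $o$, and $u_a$ draws whichever of $o,h$ makes $|\delta_{n+1}|$ larger.
\item In iterations $n+1,\dots,n+T-2$, the states $u_a$ and $v_a$ draw each other.
\item The pair $(h,a)$ draws $o$ in iterations $n,\dots,n+T-2$. In iteration $n+T-1$ it draws whichever of $u_a,v_a$ has the larger value of $d_{n+T-1}$.
\end{itemize}
Ties are broken in a fixed way. Both choices are determined by $d_n$, and at most $3T$ samples are prescribed. Given $\F_n$, the actions are therefore lucky independently, each with probability at least $\epsilon_0=((1-p')/3)^{3T}$. The probability that no action is both quiet and lucky at time $n$ is at most $(1-\epsilon_0/2)^K$. Let $c_0=\epsilon_0/4$. With probability at least $1-e^{-c_0K}$, such an action exists at every time $1\le n\le e^{c_0K}$. The rest of the proof is deterministic on this event.

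\emph{Records.} Call $n\ge1$ a \emph{record} if $h_t\le2^{(t-n)/T}h_n$ for all $t\le n$. Time $1$ is a record. We claim that each record $n\le e^{c_0K}$ is followed by another in $(n,n+T]$. Suppose not, and let $x=h_n>0$. Then $h_t\le2^{(t-n)/T}x$ for all $t\le n+T$, so $\sum_{t\le n+T}h_t\le4Tx$. Let $a$ be quiet and lucky at time $n$. By \eqref{e:past}, $\sum_{k\le n}s_k(a)\le C_0Tx$.

Put $Z_k=g\sum_{t<k}d_t(j_t(h,a))$. The hub rewards are nonnegative, so
\[
Z_k-b\sum_{t<k}d_t(h)\le U_k(h,a)\le\M U_k(h)=\sum_{t\le k}d_t(h).
\]
This gives the first of the bounds
\begin{equation}\label{e:Z}
Z_{n+T}\le4wTx,\qquad Z_n\ge-g(4+C_0)Tx .
\end{equation}
The second holds because $j_t(h,a)\in\{h,o,u_a,v_a\}$.

The two candidate values of $\delta_{n+1}$ differ by $gx$, so $|\delta_{n+1}|\ge gx/2$. Also $|\Sigma_{n+1}|\le(g+2bC_0T)x$. When $u_a$ and $v_a$ draw each other, $\delta$ is multiplied by $-L$ and $\Sigma$ by $\gamma_1$. Hence
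\[
Z_{n+T}-Z_n=\frac g2\big(|\delta_{n+T-1}|+\Sigma_{n+T-1}\big)\ge\frac g2\Big(\frac g2L^{T-2}-g-2bC_0T\Big)x .
\]
As $L>1$, we can choose $T$, independently of $K$, so that this contradicts \eqref{e:Z}. The claim follows.

Finally, let $1\le n\le e^{c_0K}$. The last record $n'\le n$ satisfies $n'\ge n-T+1$, and $h_{n'}\ge2^{(n'-1)/T}h_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:slow}}]
It remains to show that the growth is still visible at time $N$. Condition on the samples of all pairs other than those at $z_1,\dots,z_K$, and choose $n<N$ maximizing $h_n$. Fix $z=z_a$. Let $\chi_k=\gamma_1$ if $z$ stays in iteration $k$, and $\chi_k=-b$ otherwise. Then $d_{k+1}(z)=\chi_kd_k(z)+g\,d_k(h)\one\{j_k(z)=h\}$, and so
\[
U_N(z)=g\sum_{k<N}F_k\,d_k(h)\one\{j_k(z)=h\},\qquad F_{N-1}=1,\quad F_k=1+\chi_{k+1}F_{k+1}.
\]
The variable $\chi_{n+1}$ is independent of $F_{n+1}$ and takes each sign with probability at least $1-p'$. So $F_n\ge1$ with probability at least $1-p'$; this is trivial if $n=N-1$. Independently, $z$ leaves in iteration $n$ with probability $1-p'$. Given both events and all other samples, the destinations $o$ and $h$ are equally likely, and they give values of $U_N(z)$ at distance at least $gh_n$. Thus
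\[
|Q_N(z)-Q^*(z)|\ge\frac{gh_n}{2N}
\]
with conditional probability at least $(1-p')^2/2$. These events are conditionally independent over $a$, so one of them occurs except with probability $e^{-(1-p')^2K/2}$. Now apply Lemma \ref{l:hub} at the time $\min\{N-1,\lfloor e^{c_0K}\rfloor\}\ge\frac12\min\{N,e^{c_0K}\}$, and take $c$ small enough.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:common}}]
Delete the states $z_a$ and set the hub reward to zero. Call the remaining pairs \emph{original}. Add a state $o'$ all of whose actions are absorbing with reward $1$. Let $(h,1)$ move to $o'$ with probability $1/N$, taken from its probability of moving to $o$. Let $n_0$ be the first iteration in which it draws $o'$. Then $\Prob(N\le n_0<2N)\to e^{-1}-e^{-2}>0.23$ as $N\to\infty$. Work on this event.

Up to time $n_0$, $U$ vanishes on the original pairs, and $h_{n_0+1}=g\,d_{n_0}(o')\ge g$. Each later draw of $o'$ acts as a draw of $o$ together with a nonnegative hub reward. The proof of Lemma \ref{l:hub} used only the sign of the hub rewards and $h_1>0$, so it applies from time $n_0$ on. For small $c$ and large $N_0$, it shows that with probability at least $1-e^{-c_0K}$ we have $h_n\ge N$ for some $n\le n_0+O(\log N)\le3N$. There is then a first time $\sigma\in(N,3N]$ at which $|U_\sigma(i,a)|\ge N/2$ for an original pair.

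Now give each of $o,u_a,v_a$ a further $K-1$ actions that stay in place and have reward $-1$. For these actions $U_n=-nw+\gamma_1\M U_{n-1}(i)$. By induction this is at most $0$ for $n\le N$ and below $-N/2$ for $N<n<\sigma$. The new actions therefore do not change $\M U_n$ for $n<\sigma$, nor $U_\sigma$ on the original pairs. So $|Q_\sigma(i,a)|\ge1/6$ for an original pair. On the other hand $0\le V^*\le\beta^2/N$ outside $o'$, so $Q^*=O(1/N)$ on the original pairs. Take $K_0$ and $N_0$ large.
\end{proof}

\subsection{Convergence below the second threshold}
For a policy $\pi$, define independent, identically distributed matrices by
\[
(B_kx)(i)=g\,x(j_k(i,\pi(i)))-b\,x(i),\qquad\Pi_n=B_{n-1}\cdots B_0 .
\]
Their mean $\Gamma_\pi$ consists of the rows $(i,\pi(i))$ of $\Gamma$.

\begin{lemma}\label{l:frozen}
For every policy, the Frobenius norm satisfies $\E\|\Pi_n\|_F^2\le|S|\rho_2^n$. If $\rho_2<1$, there are also $q>2$ and $C$ with the following property. Let $x_0$ be fixed and $x_{k+1}=B_kx_k+f_k$, where $f_k$ is bounded and $\F_{k+1}$-measurable. Then for every bounded stopping time $\tau$ and $r\in\{2,q\}$,
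\begin{equation}\label{e:iss}
\E\sum_{k\le\tau}\|x_k\|^r\le C\Big(\|x_0\|^r+\E\sum_{k<\tau}\|f_k\|^r\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $W_n=\E[\Pi_n\Pi_n^\top]$, so $W_0=I$. The rows of $B_n$ are independent, so $W_{n+1}$ agrees with $\Gamma_\pi W_n\Gamma_\pi^\top$ off the diagonal. Its diagonal is nonnegative. By induction, all entries of $W_n$ are nonnegative. With $P_{ij}=P(j|i,\pi(i))$,
\[
W_{n+1}(i,i)=P_{ii}\gamma_1^2W_n(i,i)+\sum_{j\ne i}P_{ij}\big(g^2W_n(j,j)-2gb\,W_n(i,j)+b^2W_n(i,i)\big).
\]
Drop the cross term, and use $P_{ii}\ge p$ and $\gamma_1^2\le g^2+b^2$. This gives $W_{n+1}(i,i)\le\rho_2\max_jW_n(j,j)$ and proves the first claim.

If $\rho_2<1$, then $|x|^2=\sum_{n\ge0}\E\|\Pi_nx\|_2^2$ defines a norm with $\E|B_0x|^2=|x|^2-\|x\|_2^2$. Thus $\max_{|x|=1}\E|B_0x|^r<1$ for $r=2$. Since $B_0$ takes finitely many values, the same holds for some $r=q>2$ by continuity. From $|x+f|^r\le(1+\epsilon)|x|^r+C_\epsilon|f|^r$ we obtain $\lambda<1$ and $C$ with
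\[
\E\big[|x_{k+1}|^r\mid\F_k\big]\le\lambda|x_k|^r+C\,\E\big[|f_k|^r\mid\F_k\big].
\]
Multiply by $\one\{k<\tau\}$, take expectations and sum over $k$. Equivalence of norms gives \eqref{e:iss}.
\end{proof}

Scaling $R$ and $Q_0$ by a positive number scales all the iterates, so we may assume $V_{\max}\le1/2$. Then $wR_{\max}\le1/2$ as well. The next lemma is uniform in $U_0$, and so covers every configuration of ties between actions.

\begin{lemma}\label{l:energy}
Let $\rho_2<1$ and fix an MDP in $\Cp$. There are $\kappa,c>0$ such that for every $x\ge1$ and every initial state $(U_0,d_0)$ of \eqref{e:chain} with $\|d_0\|\le x$,
\[
\Prob\Big(\sum_{k\le x^2}\|d_k\|^2\le\kappa x^2\Big)\ge c .
\]
\end{lemma}
\begin{proof}
We eliminate policies one at a time, from the worst to the best. Constants $C,C_1,C_2$ depend only on the MDP and $w$, and $C$ may change from line to line.

\emph{Step 1: comparing policies.} For a policy $\pi$ let $\nu_\pi^\top=\one^\top(I-\Gamma_\pi)^{-1}$. All entries of $\nu_\pi$ are at least $1$. List the policies as $\pi_1,\dots,\pi_{\bar s}$ so that $J_s=w\sum_i\nu_{\pi_s}(i)R(i,\pi_s(i))$ is nondecreasing in $s$. Write $\nu_s=\nu_{\pi_s}$. On vectors indexed by $\X$, a subscript $s$ denotes restriction to the pairs $(i,\pi_s(i))$. Define
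\[
G_k(i,a)=\M U_k(i)-U_k(i,a)\ge0,\qquad\Delta_k(s)=\nu_s^\top G_{k,s},\qquad\Lambda_k(s)=\max_{t>s}\big(\Delta_k(s)-\Delta_k(t)\big),
\]
with $\Lambda_k(\bar s)=-\infty$. The policy $\pi_s$ is greedy at time $k$ exactly when $\Delta_k(s)=0$. The number $\Lambda_k(s)$ is the margin by which some later policy beats $\pi_s$. If $\Lambda_k(r)>0$ for all $r<s$, then every greedy policy has index at least $s$, and
\begin{equation}\label{e:gap}
\|G_{k,s}\|\le\Delta_k(s)=\max\{0,\Lambda_k(s)\}.
\end{equation}
For $s<t$ put
\[
Y_k^{s,t}=\Delta_k(s)-\Delta_k(t)-(\nu_s-\nu_t)^\top d_k .
\]
Since $G_{k+1,s}-G_{k,s}=d_{k+1}-D_{k,s}$, the increment of $\Delta_k(s)-\nu_s^\top d_k$ is $\nu_s^\top(d_k-D_{k,s})=\one^\top d_k-J_s-\nu_s^\top m_{k,s}$. Hence
\begin{equation}\label{e:Y}
Y_{k+1}^{s,t}-Y_k^{s,t}=J_t-J_s+\nu_t^\top m_{k,t}-\nu_s^\top m_{k,s},
\end{equation}
and $Y^{s,t}$ is a submartingale. Let $v_k^{s,t}$ be the variance of \eqref{e:Y} given $\F_k$.

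Suppose $\pi_s(i)\ne\pi_t(i)$, and let $a$ be either of these actions. The coefficient of $m_k(i,a)$ in \eqref{e:Y} has modulus at least $1$. By conditional independence, for every $j$,
\[
v_k^{s,t}\ge\Var(m_k(i,a)\mid\F_k)\ge g^2p\,P(j|i,a)\,(d_k(j)-d_k(i))^2 .
\]
Also $D_k(i,a)=wR(i,a)+\gamma_1d_k(i)+g\big(d_k(j_k(i,a))-d_k(i)\big)$. It follows that, almost surely,
\begin{equation}\label{e:var}
\|D_{k,t}-D_{k,s}\|^2\le C(1+v_k^{s,t}).
\end{equation}

\emph{Step 2: the induction.} We prove the following statement by downward induction on $s$.

\smallskip\noindent$(\mathrm H_s)$ \emph{There are $\kappa_s\ge1$ and $c_s\in(0,1]$ such that, whenever $x\ge1$, $\|d_0\|\le x$ and $\Lambda_0(r)\ge\kappa_sx$ for all $r<s$, we have $\Prob(\sum_{k\le x^2}\|d_k\|^2\le\kappa_sx^2)\ge c_s$.}\smallskip

\noindent The lemma is $(\mathrm H_1)$, and $(\mathrm H_{\bar s+1})$ holds vacuously with both constants equal to $1$. Assume $(\mathrm H_{s+1})$. Put $y=\eta x$ and $z=\zeta y$. The constants $\zeta,\eta,\kappa_s\ge1$ will be chosen in this order. Let $\tau$ be the first $k$ at which one of the following holds:
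\[
k=\lfloor x^2\rfloor,\qquad\|d_k\|>z,\qquad\Lambda_k(s)\ge y,\qquad\Lambda_k(r)\le y\ \text{ for some }r<s .
\]
By \eqref{e:growth}, $\|d_\tau\|\le Cz$. With the matrices $B_k$ of the policy $\pi_s$,
\begin{equation}\label{e:pert}
d_{k+1}=B_kd_k+wR_s+e_k,\qquad e_k=d_{k+1}-D_{k,s}=G_{k+1,s}-G_{k,s}.
\end{equation}
By \eqref{e:gap}, $\|e_k\|\le y$ when $k+1<\tau$. Let $\hat e_k=e_k\one\{\|e_k\|\le y\}$, and let $\hat d$ solve the recursion in \eqref{e:pert} with $\hat e$ in place of $e$ and $\hat d_0=d_0$. Then $\hat d_k=d_k$ for $k<\tau$. Moreover $\hat d_\tau=d_\tau$ if $\|G_{\tau,s}\|\le y$.

\emph{Step 3: the total cost of switching.} We claim that
\begin{equation}\label{e:cost}
\E\sum_{k<\tau}\|\hat e_k\|^2\le Cz^2 .
\end{equation}
Whether $\tau=0$ is determined by the initial state, and we may assume $\tau\ge1$. By the definition of $Y^{s,t}$ and \eqref{e:Y}, there is $C_1$ such that for $k<\tau$ and $t>s$:
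\begin{itemize}
\item $Y_k^{s,t}\le C_1z$ and $|Y_{k+1}^{s,t}-Y_k^{s,t}|\le C_1z$;
\item $Y_k^{s,t}\ge-C_1z$ if $\pi_t$ is greedy at time $k$ or at time $k+1$.
\end{itemize}
Let $k+1<\tau$. By \eqref{e:sandwich}, $\|e_k\|\le\|D_{k,t}-D_{k,s}\|$ for some $\pi_t$ that is greedy at time $k$ or $k+1$, and necessarily $t\ge s$. So \eqref{e:var} gives
\begin{equation}\label{e:e}
\|e_k\|^2\le C\Big(1+\sum_{t>s}v_k^{s,t}\one\{Y_k^{s,t}\ge-C_1z\}\Big).
\end{equation}
We bound the sum by a discrete form of the usual occupation estimate for local time. The function $\varphi(u)=\max\{u+2C_1z,0\}^2$ is convex and nondecreasing, and it is quadratic on $[-2C_1z,\infty)$. Hence, on $\{k<\tau\}$,
\[
\E[\varphi(Y_{k+1}^{s,t})\mid\F_k]\ge\varphi(Y_k^{s,t})+v_k^{s,t}\one\{Y_k^{s,t}\ge-C_1z\}.
\]
Since $Y_\tau^{s,t}\le2C_1z$, summing gives $\E\sum_{k<\tau}v_k^{s,t}\one\{Y_k^{s,t}\ge-C_1z\}\le16C_1^2z^2$. Together with \eqref{e:e}, $\tau\le z^2$ and $\|\hat e_{\tau-1}\|\le z$, this proves \eqref{e:cost}.

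\emph{Step 4: a good event.} Apply \eqref{e:iss} to $\hat d$, using $\|\hat e_k\|^q\le y^{q-2}\|\hat e_k\|^2$. We obtain
\[
\E\sum_{k\le\tau}\|\hat d_k\|^2\le Cz^2,\qquad\E\|\hat d_\tau\|^q\le Cy^{q-2}z^2 .
\]
The first bound also gives $\E\|M_\tau\|^2\le C\,\E\sum_{k<\tau}\|d_k\|^2\le Cz^2$. The second gives $\Prob(\|\hat d_\tau\|>z)\le C\zeta^{2-q}$, and we fix $\zeta$ so that this is at most $1/4$. By Markov's inequality, for a large enough $C$ the event
\[
\Omega=\Big\{\|\hat d_\tau\|\le z,\ \ \sum_{k\le\tau}\|d_k\|^2\le Cz^2,\ \ \|M_\tau\|\le Cz\Big\}\in\F_\tau
\]
has probability at least $1/2$.

For $r<s$, sum \eqref{e:Y} for the pair $(r,t)$, where $t$ attains $\Lambda_0(r)$. The drift is nonnegative, so on $\Omega$ we get $\Lambda_\tau(r)\ge\Lambda_0(r)-C_2z$. We shall take $\kappa_s>(1+C_2\zeta)\eta$, which makes $\Lambda_\tau(r)>y$ on $\Omega$. Two cases remain.

If $\Lambda_\tau(s)<y$, then \eqref{e:gap} gives $d_\tau=\hat d_\tau$, so $\|d_\tau\|\le z$. The only possible reason for stopping is $\tau=\lfloor x^2\rfloor$, and thus $\sum_{k\le x^2}\|d_k\|^2\le Cz^2$.

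If $\Lambda_\tau(s)\ge y$, consider the event that all samples of the next $T$ iterations are self-loops. Its conditional probability is at least $p^{|\X|T}$. On it,
\[
\|d_{\tau+l}\|\le V_{\max}+\gamma_1^lCz\qquad(0\le l\le T).
\]
So $\|d_{\tau+T}\|\le x$ for some $T=O(1+\log\eta)$ that does not depend on $x$. In these iterations $D_k(i,a)=wR(i,a)+\gamma_1d_k(i)$, so each entry of $G$ changes by at most $1$ per iteration. Hence $\Lambda_{\tau+T}(r)\ge(\eta-CT)x$ for all $r\le s$. Fix $\eta$ so large that $\eta-CT\ge\kappa_{s+1}$. By the strong Markov property and $(\mathrm H_{s+1})$, with further conditional probability at least $c_{s+1}$,
\[
\sum_{k\le x^2}\|d_k\|^2\le C(1+T)z^2+\kappa_{s+1}x^2 .
\]
This proves $(\mathrm H_s)$ with $c_s=\frac12p^{|\X|T}c_{s+1}$ and $\kappa_s$ large enough.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:conv}}]
Let $\mathcal E_N=\sum_{k\le N}\|d_k\|^2$ and $x\ge\sqrt N$. Let $\sigma$ be the first time at which $\mathcal E_\sigma>x^2$. By \eqref{e:growth}, $\|d_\sigma\|\le(1+L)x$. On $\{\sigma\le N\}$, apply Lemma \ref{l:energy} from time $\sigma$. With $\kappa'=1+\kappa(1+L)^2$, this gives
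\[
\Prob(\mathcal E_N>\kappa'x^2)\le(1-c)\,\Prob(\mathcal E_N>x^2).
\]
Iterating, $\Prob(\mathcal E_N>tN)\le Ct^{-\theta}$ for some $\theta\in(0,1]$ and all $t\ge1$. Now take $x^2=tN$ and stop $M$ at $\sigma$. The stopped martingale has second moment at most $CtN$, so Doob's inequality gives
\[
\Prob\Big(\max_{n\le N}\|M_n\|>t\sqrt N\Big)\le\Prob(\mathcal E_N>tN)+C/t .
\]
Lemma \ref{l:error} yields \eqref{e:tail}, after enlarging $C$. The almost sure rate follows from the Borel--Cantelli lemma with $N=2^l$ and $t=l^{2/\theta}$.

With one action per state, $d_{n+1}=B_nd_n+wR$. Lemma \ref{l:frozen} and Minkowski's inequality give $(\E\|d_n\|^2)^{1/2}\le|S|V_{\max}/(1-\sqrt{\rho_2})$. Doob's inequality gives $\E\max_{n\le N}\|M_n\|^2\le4g^2|S|\sum_{k<N}\E\|d_k\|^2$. The last claim now follows from Lemma \ref{l:error}.
\end{proof}

\textit{Remark.} The proof of \eqref{e:tail} used $\rho_2<1$ only to obtain \eqref{e:iss}. So GSQL2 converges on any MDP in $\Cp$ for which $\E\|\Pi_n\|_F^2$ decays exponentially under every policy.

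\subsection{Beyond the second threshold}
Here every state has one action, so $d_{n+1}=B_nd_n+wR$. Write $\spn(x)=\max_ix(i)-\min_ix(i)$, and note that $\spn(B_nx)\le L\spn(x)$. The next lemma is an elementary version of the mechanism found by Kesten \cite{kesten}.

\begin{lemma}\label{l:exc}
Suppose that all transition probabilities are positive and $R$ is not constant. Suppose that $\E\spn(\Pi_lv)^s\ge c\lambda^l$ for all $l$, for some vector $v$, some $s,c>0$ and some $\lambda>1$. Then there is $r\in(0,s)$ such that $\limsup_nn^{1-1/r}\|Q_n-Q^*\|>0$ almost surely.
\end{lemma}
\begin{proof}
Let $\xi_l$ be the largest span of a column of $\Pi_l$. Then $\spn(\Pi_lv)\le\|v\|_1\xi_l$ and $\xi_l\le L^l$. In particular $L>1$. Choose $r<s$ with $L^{s-r}<\lambda$, so that $\E\xi_l^r\ge L^{-(s-r)l}\E\xi_l^s$ grows exponentially. Integrating the tail gives
\[
\E\xi_l^r\le1+rl\log L\cdot\sup_{t\ge1}t^r\Prob(\xi_l\ge t).
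\]
For large $l$ there is therefore $t_l$ with $t_l^r\,\Prob(\xi_l\ge t_l)\ge l^3$. In particular $t_l^r\ge l^3$.

Fix a time $n$. Since $\spn(d_{n+1})\ge w\spn(R)-L\spn(d_n)$, there is a first $k\in\{n,n+1\}$ with $\spn(d_k)\ge c_1\coloneqq w\spn(R)/(1+L)$. The product $B_{k+l}\cdots B_{k+1}$ is independent of $\F_{k+1}$. With probability $\Prob(\xi_l\ge t_l)$, some column $i$ of this product has span at least $t_l$. Changing the sample of state $i$ in iteration $k$ from a minimizer of $d_k$ to a maximizer changes $d_{k+l+1}$ by $g\spn(d_k)$ times that column. Given all other samples, one of these two choices therefore yields $\spn(d_{k+l+1})\ge gc_1t_l/2$.

So in each block of $l+2$ iterations, whatever the past, $\spn(d)$ reaches $gc_1t_l/2$ with probability at least $l^3t_l^{-r}\min_{i,j}P(j|i)$. There are $\lfloor t_l^r/(l+2)\rfloor$ disjoint blocks before time $t_l^r$. The probability that all of them fail is at most $e^{-c_2l^2}$ for some $c_2>0$. The Borel--Cantelli lemma and $t_l\to\infty$ give $\limsup_nn^{-1/r}\|d_n\|>0$. Finally,
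\[
\|d_n-Q^*\|\le n\|Q_n-Q^*\|+(n-1)\|Q_{n-1}-Q^*\|.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:div}}]
Take any nonconstant reward. It suffices to verify the hypothesis of Lemma \ref{l:exc} with $s=2$ in case 1, and with $s=1$ in cases 2 and 3.

For case 3, take two states, each with self-loop probability $p$. The matrix $B_0$ multiplies the difference of the two coordinates by $\gamma_1$, $-b$ or $-L$, according as two, one or none of the states stay. Hence
\[
\E\spn(\Pi_lv)=\big(p^2\gamma_1+2p(1-p)b+(1-p)^2L\big)^l\spn(v).
\]

For cases 1 and 2, take an even number $K$ of states and $P=pI+(1-p)\one\one^\top/K$. Let $v$ have $K/2$ entries $1$ and $K/2$ entries $-1$. For a vector $x$ with average $\bar x$, put $|x|_s=(K^{-1}\sum_i|x(i)-\bar x|^s)^{1/s}$. Then $|x|_2\le|x|_4\le\spn(x)$. As $B_0\one=\gamma_1\one$, we may assume $\bar x=0$ when estimating these seminorms for $y=B_0x$. The coordinates of $y$ are independent, and $\E\bar y=0$. With $A_s=K^{-1}\sum_iy(i)^s$, expanding the powers gives
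\[
\E A_2=\rho_2|x|_2^2,\qquad\E A_4=\rho_4|x|_4^4+6(1-p)g^2b^2|x|_2^4,\qquad\E\bar y^2\le\frac{\E A_2}K,\qquad\Var A_2\le\frac{\E A_4}K .
\]
Thus $\E|y|_2^2\ge(1-1/K)\rho_2|x|_2^2$, which settles case 1 for large $K$.

For case 2 we compare two moments, in the spirit of weak disorder arguments for directed polymers \cite{derrida}. Use $|\sqrt{A_2}-\sqrt{\E A_2}|\le|A_2-\E A_2|^{1/2}$, the triangle inequality and Jensen's inequality. For a constant $C$ independent of $K$, they give
\[
\E|y|_2\ge\rho_2^{1/2}|x|_2-CK^{-1/4}|x|_4,\qquad\E|y|_4\le\rho_4^{1/4}|x|_4+C|x|_2 .
\]
Choose $\lambda$ with $\max\{1,\rho_4^{1/4}\}<\lambda<\rho_2^{1/2}$. Next choose $\eta\in(0,1)$ with $C\eta\le\rho_2^{1/2}-\lambda$, and then $K$ with $CK^{-1/4}\le\eta(\lambda-\rho_4^{1/4})$. The function $\Psi(x)=|x|_2-\eta|x|_4$ satisfies $\E\Psi(B_0x)\ge\lambda\Psi(x)$ for all $x$. So $\E\spn(\Pi_lv)\ge\E\Psi(\Pi_lv)\ge(1-\eta)\lambda^l$.
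\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:phase}}]
The ordering of the thresholds follows from $1-\gamma<\sqrt{2\gamma^2-1}<\gamma$. For $p=b/g$ we have $\gamma_1=g(1-p)$ and $L=g(1+p)$. Substitution gives
\begin{equation}\label{e:ids}
\begin{gathered}
\rho_2=\gamma^2w^2-(w-1)^2,\qquad\rho_2^2-\rho_4=2g^4p^2(1-p)(1-2p),\\
p^2\gamma_1+2p(1-p)b+(1-p)^2L=\gamma_1(1+2p^2).
\end{gathered}
\end{equation}
The equation $\rho_2=1$ has the roots $w=2/(1\pm\sqrt{2\gamma^2-1})$. The smaller is $w_2$ and the larger exceeds $2$. Parts 1 and 2 now follow from Theorems \ref{t:pac}--\ref{t:conv}. If $w_2<w<2/(2-\gamma)$, then $\rho_2>1$ and $p<1/2$, so case 2 of Theorem \ref{t:div} applies. If $2/(2-\gamma)\le w<\beta/3$, then $p\ge1/2$ and $\gamma_1>2/3$, so case 3 applies.
\end{proof}

\section{Examples}
The numbers in this section are evaluations of the formulas above, not simulations. Table \ref{tab} compares the thresholds with $\beta$, the supremum of the admissible values of $w$.

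\begin{table}[h]
\centering
\caption{Thresholds for GSQL2}\label{tab}
\begin{tabular}{ccccc}
$\gamma$&$w_1$&$w_2$&$w_3$&$\beta$\\\hline
0.6&1.250&--&--&2.5\\
0.8&1.111&1.308&1.667&5\\
0.9&1.053&1.119&3.333&10\\
0.99&1.005&1.010&33.33&100
\end{tabular}
\end{table}

The first experiment of \cite{gsql}, in which GSQL1 and GSQL2 behave alike, uses $\gamma=0.6$. By \eqref{e:ids}, $\rho_2\le\gamma^2/(1-\gamma^2)$ for every $w$, and this is below one when $\gamma<1/\sqrt2$. Theorem \ref{t:conv} therefore proves convergence in that setting for every admissible $w\in(1,\beta)$.

Their second experiment uses $\gamma=0.9$ and self-loop probability $0.9$, for which the largest admissible value is $w=100/19\approx5.26$. Here $\gamma_1=9/19$, $L=9$ and $\gamma_1(1+2p^2)\approx1.24$. On the two-state chain with these parameters and unequal rewards, the iterates of GSQL2 are almost surely unbounded. The logarithm of the absolute value of the random multiplier has mean about $-0.32$, so typical runs of samples contract. A simulation of moderate length may thus look convergent.

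\section{Conclusion and Future Work}
The contraction factor of the relaxed Bellman operator does not determine the performance of its one-sample implementation. In the worst case, efficient learning ends at $g+b=1$, and convergence at the square-root rate ends at $g^2-b^2=1$. In between, every fixed policy is stable and GSQL2 converges on every MDP for which $w$ is admissible, but one maximization can raise the number of iterations from polynomial to doubly exponential.

Some cases remain open. We have not determined the worst-case number of iterations at $L=1$, or the behaviour at $\rho_2=1$. When $\rho_2>1$ and neither of the last two cases of Theorem \ref{t:div} applies, the square-root rate fails, but convergence at a slower rate may survive. The constants in \eqref{e:tail} are not explicit, so we have no upper bound matching Theorem \ref{t:slow}. Finally, our slow examples use many actions at one state, and the first threshold may be larger when the number of actions is bounded.

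\end{document}
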